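# The range of orders for which the Rényi entropy rate of a Markov chain can be estimated

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounds on the alphabet size $K$ and the relaxation time $T$ of a Markov chain suffice to estimate its entropy rate from one sample path. They are known not to suffice in general for its Rényi entropy rate. We ask for which orders $\alpha$ they do suffice, once $K$ and $T$ are given. With $\lambda=1-1/T$, the answer is exactly the window $\lambda(K-1)^{|1-1/\alpha|}\le1$. For every other order we compute the exact limit of the minimax error. Inside the window we give finite-sample bounds for reversible chains that do not involve the minimum stationary probability. For fixed $T$ and path length $n$ polynomial in $K$, the minimax error is $(K^2/n)^{s_*}+n^{-1/2}$ up to logarithmic factors. The explicit exponent $s_*$ falls continuously from one at the Shannon order to zero at the edge of the window.**

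## I. Introduction

For an irreducible aperiodic Markov chain with transition matrix $\boldsymbol P$ on $K$ states, the *Rényi entropy rate* of order $\alpha\in(0,1)\cup(1,\infty)$ is [1]

$$H_\alpha(\boldsymbol P)=\frac1{1-\alpha}\log\rho(\boldsymbol P^{\circ\alpha}),\tag{1}$$

where $\boldsymbol P^{\circ\alpha}$ has entries $P_{ij}^\alpha$, $\rho$ is the spectral radius, and logarithms are natural. The limits $\alpha\to1$ and $\alpha\to\infty$ give the entropy rate and the min-entropy rate. Order $1/(1+t)$ governs compression with an exponential length penalty of parameter $t$ [2], so orders near one correspond to mild risk aversion.

For i.i.d. sources, the sample complexity of estimating Rényi entropy is known at every fixed order [3], [4]. For Markov chains, Kamath and Verdú [5] gave finite-sample bounds on entropy rate estimation in terms of $K$ and mixing properties alone. Han et al. [6] then showed that the sample complexity for reversible chains is $\Theta(K^2/\log K)$ over a wide range of relaxation times. At each order $\alpha\ne1$, however, [5, Thm. 3] exhibits an alphabet size and a relaxation time for which no path length suffices, because states that are almost never visited can determine (1). Accordingly, the guarantee in [5, Thm. 4] assumes a lower bound on the minimum stationary probability $\pi_{\min}$. Obremski and Skórski [7] added lower bounds of $\Omega(K^{3/2})$ samples at order two and $\Omega(K^2)$ at order infinity.

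These results fix the order and let the alphabet grow. Here we fix the alphabet size and the relaxation time, and ask which orders can be estimated with no assumption on $\pi_{\min}$. They form a closed interval around one, which we determine exactly, with or without reversibility. For reversible chains we also find the minimax rate inside the interval. Rare states cannot prevent estimation there, but they change its exponent. A related pattern of parametric, slow and absent convergence is known for the empirical generating function of i.i.d. data [8], where the thresholds come from the tail of the distribution.

Section II fixes notation, and Section III shows how much rare states can hide. Section IV identifies the estimable orders. Section V gives finite-sample upper and lower bounds, and Section VI lists open questions.

## II. Preliminaries

### A. Markov chains

For $K\ge2$ and $T\ge1$, put $\lambda:=1-1/T$. Let $\mathcal M(K,T)$ be the set of irreducible aperiodic chains on subsets of $\{1,\dots,K\}$ with relaxation time at most $T$. That is, every eigenvalue other than $1$ has modulus at most $\lambda$. Let $\mathcal M_{\rm rev}(K,T)$ be the reversible chains among them. The stationary distribution is $\boldsymbol\pi$, and $Q_{ij}:=\pi_iP_{ij}$.

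We observe a stationary path $X_0,\dots,X_n$, in which the transition $i\to j$ occurs $N_{ij}$ times. The *minimax error* $\Delta_n$ is the infimum of those $\delta$ for which some estimate $\hat H$ satisfies

$$\mathbb P\big[|\hat H-H_\alpha(\boldsymbol P)|>\delta\big]\le\tfrac14\qquad\forall\,\boldsymbol P\in\mathcal M_{\rm rev}(K,T).\tag{2}$$

If two chains in the class have path laws at total variation distance below $1/2$, then $\Delta_n$ is at least half the difference of their values of $H_\alpha$.

We use Bernstein's inequality in the following form ([9, Thm. 1.1]; see also [10]). If $\boldsymbol P\in\mathcal M_{\rm rev}(K,T)$, $|f|\le1$ and $\mathbb E_\pi f=0$, then

$$\mathbb P\Big[\Big|\frac1n\sum_{t=0}^{n-1}f(X_t)\Big|>x\Big]\le2\exp\Big(-\frac{nx^2}{T(4\,\mathbb E_\pi f^2+10x)}\Big).\tag{3}$$

### B. Comparison of orders

Define

$$\beta:=|1-1/\alpha|,\qquad\theta:=K^{-\beta}.\tag{4}$$

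For a nonnegative $m\times m$ matrix $\boldsymbol B$, let $r_\alpha(\boldsymbol B):=\rho(\boldsymbol B^{\circ\alpha})^{1/\alpha}$. Let $r_\infty(\boldsymbol B)$ be the largest geometric mean of its entries along a cycle of distinct indices. By (1) and [5, Thm. 2], $H_\alpha=\beta^{-1}\log r_\alpha$ for $\alpha<1$, and $H_\alpha=-\beta^{-1}\log r_\alpha$ for $1<\alpha\le\infty$.

For $x\in\mathbb R^d$ and $0<a\le b\le\infty$,

$$\|x\|_b\le\|x\|_a\le d^{1/a-1/b}\|x\|_b.\tag{5}$$

Moreover $r_a(\boldsymbol B)=\lim_t\|w_t\|_a^{1/t}$, where $w_t$ lists the weights of the $m^{t+1}$ paths of $t$ steps. Hence

$$r_b(\boldsymbol B)\le r_a(\boldsymbol B)\le m^{1/a-1/b}\,r_b(\boldsymbol B).\tag{6}$$

A norm without a subscript is the Euclidean norm or its operator norm, and $x^+:=\max\{x,0\}$.

## III. Need for an order close to one

Split the alphabet into the blocks $\{1,\dots,K-1\}$ and $\{K\}$, and let $\boldsymbol U$ resample the state uniformly within its block. For $0<z<1$, let $\boldsymbol\pi_z$ put mass $z$ on state $K$ and spread the rest uniformly. Set

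$$\boldsymbol P_z:=\lambda\boldsymbol U+(1-\lambda)\mathbf 1\boldsymbol\pi_z.\tag{7}$$

This is a version of the sticky-state example in [5, App. C], written in the form of the extremal chains of [11]. It is reversible with eigenvalues in $\{1,\lambda,0\}$, so it lies in $\mathcal M_{\rm rev}(K,T)$.

If $\alpha>1$, the self-loop at $K$ gives $H_\alpha(\boldsymbol P_z)\le\beta^{-1}\log(1/\lambda)$. As $z\to0$ with $n$ fixed, the path law tends to that of uniform i.i.d. letters on $K-1$ states, for which $H_\alpha=\log(K-1)$.

If $\alpha<1$, the large block gives $r_\alpha(\boldsymbol P_z)\ge\lambda(K-1)^\beta$, that is, $H_\alpha(\boldsymbol P_z)\ge\log(K-1)-\beta^{-1}\log(1/\lambda)$. As $z\to1$, the path law tends to that of the one-state chain, for which $H_\alpha=0$.

In both cases, for every $n$,

$$\Delta_n\ \ge\ \Delta_\infty:=\frac12\Big[\log(K-1)-\frac1\beta\log\frac1\lambda\Big]^+,\tag{8}$$

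where $\Delta_\infty=0$ if $\lambda=0$.

## IV. The estimable orders

No chain can hide more than (7) does. Appendix A proves this.

**Theorem 1.** *For all $K\ge2$, $T\ge1$ and $\alpha\in(0,1)\cup(1,\infty]$, we have $\lim_{n\to\infty}\Delta_n=\Delta_\infty$. In particular, $H_\alpha$ can be estimated to every accuracy, uniformly over $\mathcal M_{\rm rev}(K,T)$, if and only if*

$$\Big(1-\frac1T\Big)(K-1)^{|1-1/\alpha|}\le1.\tag{9}$$

*Both statements remain true if $\mathcal M_{\rm rev}(K,T)$ is replaced by $\mathcal M(K,T)$.*

*Remark 1.* The window (9) is symmetric in $1/\alpha$ about $1$, with half-width about $1/(T\log K)$ for large $K$ and $T$. Order two is estimable exactly when $\lambda\le1/\sqrt{K-1}$, and the min-entropy rate exactly when $\lambda\le1/(K-1)$. For binary chains every order is estimable.

## V. Finite-sample bounds

In this section chains are reversible, $T\ge2$, $K\ge4$ and $\alpha\neq1$. When $\theta>\lambda$, define

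$$s_*:=\frac{\operatorname{arccosh}(\theta/\lambda)}{\operatorname{arccosh}(1/\lambda)}\in(0,1).\tag{10}$$

We take the symmetrized plug-in estimator of [5, App. D] and delete the rarely seen transitions. For a threshold $\tau>0$, let

$$\hat Q_{ij}:=\frac{N_{ij}+N_{ji}}{2n},\qquad\hat\pi_i:=\sum_j\hat Q_{ij},\qquad
\hat M_{ij}:=\begin{cases}\big(\hat Q_{ij}/\sqrt{\hat\pi_i\hat\pi_j}\big)^\alpha,&\hat Q_{ij}\ge\tau,\\0,&\text{otherwise.}\end{cases}\tag{11}$$

Let $\hat H_\alpha$ be $\frac1{1-\alpha}\log\|\hat{\boldsymbol M}\|$, clipped to $[0,\log K]$. It is analyzed in Appendix B.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $\theta>\lambda$, $0<s<s_*$, $0<\epsilon<1$, and*

$$\tau=\frac{C_0\,T\log(K/\epsilon)}{(\theta-\lambda)^4\,n}.\tag{12}$$

*For every $\boldsymbol P\in\mathcal M_{\rm rev}(K,T)$, with probability at least $1-\epsilon$,*

$$|\hat H_\alpha-H_\alpha(\boldsymbol P)|\le\frac{C\,n^{(1-\alpha)^+}}{|1-\alpha|\,(s_*^2-s^2)^2\sqrt\epsilon}\left((K^2\tau)^s+\sqrt{\frac Tn}\right).\tag{13}$$

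*Remark 2.* The bound does not involve $\pi_{\min}$. The factor $n^{(1-\alpha)^+}$ is at most $4^\nu$ when $n\le K^\nu$.

The exponent (10) cannot be improved by any estimator. The next theorem, proved in Appendix C, holds the relative position in the window fixed as the alphabet grows.

**Theorem 3.** *Fix $T\ge2$, $\theta\in(\lambda,1)$ and $\nu>2$. There are $C$ and $K_0$ such that, for $K\ge K_0$, $K^2\le n\le K^\nu$, and either order $\alpha$ solving $K^{-|1-1/\alpha|}=\theta$,*

$$(\log K)^{-C}\le\frac{\Delta_n}{(K^2/n)^{s_*}+n^{-1/2}}\le(\log K)^C.\tag{14}$$

*Remark 3.* In this range, accuracy $\delta$ costs $K^2\delta^{-1/s_*}+\delta^{-2}$ samples, up to logarithmic factors. If $\theta=e^{-b/T}$, so that $b=\beta T\log K$, then $s_*\to\sqrt{1-b}$ as $T\to\infty$. For large $T$ there are therefore three regimes:

- For $b<3/4$, sufficiently long polynomial paths attain the rate $n^{-1/2}$.
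- For $3/4<b<1$, they attain only about $(K^2/n)^{\sqrt{1-b}}$.
- For $b>1$, the error does not vanish.

At the edge of the window and beyond it, the limit in Theorem 1 is approached with $K^{2+o(1)}$ samples. Appendix D gives the proof.

**Theorem 4.** *Fix $T\ge2$ and $\delta>0$. There are $C$ and $K_0$ such that $\Delta_n\le\Delta_\infty+\delta$ for every order $\alpha\le\infty$ with $\theta\le\lambda$, whenever $K\ge K_0$ and $n\ge K^2\exp(C\sqrt{\log K}\,\log\log K)$.*

## VI. Discussion

Reversibility does not affect the window, but it cannot be dropped from Theorem 2. Let $\alpha>1$ and take levels $0,\dots,L$, where $L=\lfloor K/3\rfloor-1$. With probability $2^{-\beta}$ the chain moves up one level, or stays if it is at the top. Otherwise it returns to level $0$. It always lands uniformly within the new level. The chain is exactly stationary after $L$ steps, so its relaxation time is $1$.

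Give the top level either one or three states, and every other level three. Then $H_\alpha\le\log2$ in the first case and $H_\alpha\ge\log3$ in the second. The top level has stationary mass $2^{-\beta L}$, so accuracy $0.2$ requires $n+1\ge2^{\beta L-1}$. This is $\exp(\Omega(K/\log K))$ in the setting of Theorem 3.

Three questions remain open. 1) What is the optimal dependence on $T$? We have not optimized it in (13), nor the factor $1/|1-\alpha|$, which is wasteful very close to order one. 2) How fast does $\Delta_n$ decay when (9) holds with equality? 3) What replaces (10) for non-reversible chains under a bound on the pseudo spectral gap of [10]?

## Appendix A: Proof of Theorem 1

*Proof:* In view of (8), it suffices to construct an estimator for $\mathcal M(K,T)$.

Let $\overline{\mathcal M}$ be the set of all $K\times K$ stochastic matrices whose eigenvalues, with multiplicity, are $1$ and $K-1$ numbers of modulus at most $\lambda$. This set is compact. Each member has a unique stationary distribution, so $\boldsymbol Q$ is a continuous function of $\boldsymbol P$. Extend $H_\alpha$ continuously to $\overline{\mathcal M}$ through $r_\alpha$.

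A chain on a smaller alphabet embeds in $\overline{\mathcal M}$ by sending each unused state to a fixed used state. This changes neither $H_\alpha$ nor the stationary path law.

For $\boldsymbol P\in\overline{\mathcal M}$, let $V$ be the support of $\boldsymbol\pi$. Then $\boldsymbol Q$ determines the stochastic matrix $\boldsymbol P_V$ obtained by restriction to $V$. Suppose that $V$ is not the whole alphabet. Then $\boldsymbol P$ is block triangular, with diagonal blocks $\boldsymbol P_V$ and $\boldsymbol B$ of size at most $K-1$. Hence $r_1(\boldsymbol B)\le\lambda$ and $r_\alpha(\boldsymbol P)=\max\{r_\alpha(\boldsymbol P_V),r_\alpha(\boldsymbol B)\}$. By (6),

$$\begin{aligned}\alpha>1:&\quad r_\alpha(\boldsymbol B)\le\lambda,&&r_\alpha(\boldsymbol P_V)\ge(K-1)^{-\beta};\\ \alpha<1:&\quad r_\alpha(\boldsymbol B)\le\lambda(K-1)^\beta,&&r_\alpha(\boldsymbol P_V)\ge1.\end{aligned}$$

Thus in all cases $1\le r_\alpha(\boldsymbol P)/r_\alpha(\boldsymbol P_V)\le e^{2\beta\Delta_\infty}$. Two members of $\overline{\mathcal M}$ with the same $\boldsymbol Q$ therefore have values of $H_\alpha$ within $2\Delta_\infty$. By compactness, for each $\delta>0$ there is $\eta>0$ such that on $\overline{\mathcal M}$

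$$\|\boldsymbol Q-\boldsymbol Q'\|\le2\eta\ \Longrightarrow\ |H_\alpha(\boldsymbol P)-H_\alpha(\boldsymbol P')|\le2\Delta_\infty+2\delta.\tag{15}$$

The matrix $\boldsymbol P-\mathbf 1\boldsymbol\pi$ has spectral radius at most $\lambda$ and Frobenius norm at most $K$. Expanding the powers of its Schur form gives, for $t\ge1$,

$$\|\boldsymbol P^t-\mathbf 1\boldsymbol\pi\|\le\sum_{k=0}^{\min\{t,K-1\}}\binom tk\lambda^{t-k}K^k.$$

The right side is summable in $t$ and does not depend on $\boldsymbol P$. The indicators of the transition $i\to j$ at lag $t\ge1$ have covariance $Q_{ij}\big((\boldsymbol P^{t-1})_{ji}-\pi_i\big)P_{ij}$. So $\operatorname{Var}(N_{ij}/n)=O(1/n)$, and $\|\boldsymbol N/n-\boldsymbol Q\|\le\eta$ with probability $1-O(1/n)$, uniformly on $\overline{\mathcal M}$.

Output the midpoint of the range of $H_\alpha$ over $\{\boldsymbol P'\in\overline{\mathcal M}:\|\boldsymbol N/n-\boldsymbol Q'\|\le\eta\}$, or $0$ if this set is empty. When the set contains $\boldsymbol P$, (15) bounds the error by $\Delta_\infty+\delta$. ∎

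## Appendix B: Proof of Theorem 2

In this appendix $C$ denotes absolute constants. Since $\theta>\lambda\ge1/2$ and $K\ge4$, we have $2/3<\alpha<2$ and $K^{|1-\alpha|}=\theta^{-\alpha}\le4$. By (5), a nonnegative array with at most $K^d$ entries satisfies

$$4^{-d}\Big(\sum x\Big)^\alpha\le\sum x^\alpha\le4^d\Big(\sum x\Big)^\alpha.\tag{16}$$

Let $R_{ij}:=Q_{ij}/\sqrt{\pi_i\pi_j}$ and $\boldsymbol M:=\boldsymbol R^{\circ\alpha}$. These matrices are symmetric, and similar to $\boldsymbol P$ and $\boldsymbol P^{\circ\alpha}$ respectively. Let $\rho_1=\|\boldsymbol M\|$, which is at most $4$ by (6), and let $u>0$ be its unit eigenvector. Put $y_0:=\operatorname{arccosh}(1/\lambda)$, so that $\theta=\lambda\cosh(s_*y_0)$. Inequalities and powers of vectors are entrywise.

### A. Four lemmas

**Lemma 1.** *If $w\ge0$, $c>0$ and $\boldsymbol Mw\ge c\rho_1w$, then $v=w^{1/\alpha}$ satisfies $\boldsymbol Rv\ge c^{1/\alpha}\theta v$.*

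*Proof:* Fix $i$ and put $x_j=R_{ij}v_j$. Then $\|x\|_1=(\boldsymbol Rv)_i$ and $\|x\|_\alpha\ge c^{1/\alpha}r_\alpha(\boldsymbol P)v_i$. Now use (5) and (6). If $\alpha>1$, then $\|x\|_1\ge\|x\|_\alpha$ and $r_\alpha\ge\theta$. If $\alpha<1$, then $\|x\|_1\ge\theta\|x\|_\alpha$ and $r_\alpha\ge1$. ∎

The next lemma prevents such vectors from concentrating on rare states, and is the source of (10). Its proof adapts the Stroock–Varopoulos argument [12] to discrete time.

**Lemma 2.** *Let $h>0$ satisfy $\boldsymbol Ph\ge\theta h$. With $p=2/(1-s)$ and $D=4/(s_*^2-s^2)$,*

$$\|h\|_{L^p(\pi)}\le D\,\|h\|_{L^2(\pi)}.$$

*Proof:* Let $g=h^{p/2}$, scaled so that $\mathbb E_\pi g^2=1$, and let $Y_{ij}=\log(g_i/g_j)$. Since $h=g^{1-s}$, $h^{p-1}=g^{1+s}$ and $\boldsymbol Q$ is symmetric,

$$\theta\le\sum_{i,j}Q_{ij}h_i^{p-1}h_j=\sum_{i,j}Q_{ij}g_ig_j\cosh(sY_{ij}),\qquad\sum_{i,j}Q_{ij}g_ig_j\cosh Y_{ij}=1.\tag{17}$$

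Put $b=s\sinh(sy_0)/\sinh y_0\in(0,1)$. The ratio $\sinh(sy)/\sinh y$ decreases on $y>0$, so $\cosh(sy)-b\cosh y$ is maximized at $y=\pm y_0$. Its maximum $a$ satisfies $0<1-b\le a\le1/\lambda$ and $a\lambda+b=\lambda\cosh(sy_0)$.

The spectral assumption gives $\sum Q_{ij}g_ig_j\le\lambda+(1-\lambda)(\mathbb E_\pi g)^2$. Inserting $\cosh(sy)\le a+b\cosh y$ in (17), we get

$$\theta\le\lambda\cosh(sy_0)+\frac{1-\lambda}\lambda(\mathbb E_\pi g)^2.$$

On the other hand, $y_0^2/2\ge\log\cosh y_0\ge1-\lambda$, so

$$\theta-\lambda\cosh(sy_0)\ge\lambda(s_*^2-s^2)\frac{y_0^2}2\ge\lambda(1-\lambda)(s_*^2-s^2).$$

Hence $(\mathbb E_\pi g)^2\ge\lambda^2(s_*^2-s^2)\ge1/D$, that is, $\|h\|_{L^p(\pi)}\le D^{1/p}\|h\|_{L^{p/2}(\pi)}$.

The same inequality holds, with the same $D$, for every exponent in $(2,p]$. Apply it to $p,p/2,\dots$ for as long as the exponent exceeds $2$. The reciprocals of these exponents sum to less than $1$, which proves the lemma. ∎

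**Lemma 3.** *If $\boldsymbol M$ has a second largest eigenvalue $\rho_2$, then $\rho_2\le(1-\gamma)\rho_1$, where $\gamma:=2^{-10}(\theta-\lambda)^2$.*

*Proof:* Let $\kappa=(\theta-\lambda)/2$. We may assume $\rho_2>(1-\kappa/2)\rho_1$, which gives $(\rho_2/\rho_1)^{1/\alpha}\ge1-\kappa$.

The positive and negative parts $w_\pm$ of an eigenvector for $\rho_2$ are nonzero and satisfy $\boldsymbol Mw_\pm\ge\rho_2w_\pm$. Rescale each so that $v_\pm=w_\pm^{1/\alpha}$ is a unit vector. By Lemma 1, $\boldsymbol Rv_\pm\ge(\lambda+\kappa)v_\pm$.

Some unit vector $av_+-bv_-$ with $a,b>0$ is orthogonal to $\sqrt{\boldsymbol\pi}$. Its Rayleigh quotient for $\boldsymbol R$ gives

$$\lambda\ge\lambda+\kappa-2ab\,v_+^{\sf T}\boldsymbol Rv_-,$$

so $v_+^{\sf T}\boldsymbol Rv_-\ge\kappa$. By (16), $w_+^{\sf T}\boldsymbol Mw_-\ge\kappa^2/16$ and $\|w_\pm\|^2\le4$. Testing $\boldsymbol M$ on $w_+/\|w_+\|+w_-/\|w_-\|$ gives $\rho_1\ge\rho_2+\kappa^2/64$. Since $\rho_1\le4$, the claim follows. ∎

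**Lemma 4.** *There is an absolute constant $C_1\geq1$ such that, with $\sigma=C_1T\log(K/\epsilon)/n$ and probability at least $1-\epsilon/2$, for all $i,j$,*

$$|\hat Q_{ij}-Q_{ij}|\le\sqrt{\sigma Q_{ij}}+\sigma,\qquad|\hat\pi_i-\pi_i|\le\sqrt{\sigma\pi_i}+\sigma.\tag{18}$$

*Proof:* Let $\sigma_0=\sigma/4$ and $N_i=\sum_jN_{ij}$. By (3), $|N_i/n-\pi_i|\le\sqrt{\sigma_0\pi_i}+\sigma_0$ except with probability $2e^{-n\sigma_0/(14T)}$.

The variable $N_{ij}-N_iP_{ij}$ is a sum of martingale differences bounded by $1$. On the preceding event, its predictable variation is at most $N_iP_{ij}\le v:=2n(Q_{ij}+\sigma_0)$. Freedman's inequality [13] bounds the probability of a deviation of at least $x$, with variation at most $v$, by $2e^{-x^2/(2v+2x)}$. For $x=n(\sqrt{\sigma_0Q_{ij}}+\sigma_0)$ this is at most $2e^{-n\sigma_0/6}$.

For large $C_1$, a union bound gives $|N_{ij}/n-Q_{ij}|\le2(\sqrt{\sigma_0Q_{ij}}+\sigma_0)$ for all $i,j$ with the stated probability. Finally, $\boldsymbol Q$ is symmetric and $|\hat\pi_i-N_i/n|\le1/n$. ∎

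### B. The weight of rare transitions

Choose $C_0$ so that $\tau=\sigma/\zeta^2$, where $\zeta=c_0\gamma$ and $c_0$ is a small absolute constant. We may assume $K^2\tau\le1$, since otherwise the right side of (13) exceeds $\log K$. Sums below run over pairs with $Q_{ij}>0$. Define

$$W_{ij}:=\frac{u_iM_{ij}u_j}{\rho_1},\qquad t_{ij}:=\min\Big\{1,\frac\tau{Q_{ij}}\Big\},\qquad\mathcal E:=\{(i,j):Q_{ij}\ge\tau/2\}.$$

Then $\boldsymbol W$ is a symmetric probability distribution on pairs.

Let $v$ be the unit vector proportional to $u^{1/\alpha}$. Put $h_i=v_i/\sqrt{\pi_i}$ and $F_{ij}=h_ih_j$. Lemma 1 gives $\boldsymbol Ph\ge\theta h$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\|F\|_{L^q(Q)}\le D^2,\qquad q:=1/(1-s).\tag{19}$$

Now $W_{ij}$ is proportional to $(Q_{ij}F_{ij})^\alpha$, and $\sum Q_{ij}F_{ij}=v^{\sf T}\boldsymbol Rv\in[1/2,1]$. Put $\omega=n^{(1-\alpha)^+}$. Using (16) and $\tau\ge1/n$,

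$$W_{ij}\le64\,(Q_{ij}F_{ij})^\alpha\le64\,\omega\,(Q_{ij}F_{ij}+\tau).\tag{20}$$

Since $\mathbb E_Q\,t^{1/s}\le\mathbb E_Q\,t\le K^2\tau$, Hölder's inequality with (19) and (20) yields

$$S_1:=\sum W_{ij}t_{ij}\le C\omega D^2(K^2\tau)^s.\tag{21}$$

On $\mathcal E$ we have $W_{ij}/Q_{ij}\le64\,\omega(F_{ij}+2)$. If $q\ge2$, then $\mathbb E_QF^2\le D^4$. If $q<2$, then (19) gives $F\le D^2(\tau/2)^{-1/q}$ on $\mathcal E$, and hence $\mathbb E_Q[F^21_{\mathcal E}]\le D^4(\tau/2)^{2s-1}$. In either case,

$$S_2:=\sum_{\mathcal E}\frac{W_{ij}^2}{Q_{ij}}\le C\omega^2D^4(1+\tau^{2s-1}).\tag{22}$$

### C. Perturbation of the top eigenvalue

Work on the event (18). For $(i,j)\in\mathcal E$, the relative errors $e_{ij}=\hat Q_{ij}/Q_{ij}-1$, $e_i=\hat\pi_i/\pi_i-1$ and $e_j$ have modulus at most $2\sqrt{\sigma/Q_{ij}}\le3\zeta\sqrt{t_{ij}}$. Define

$$\xi_{ij}:=(1+e_{ij})^\alpha(1+e_i)^{-\alpha/2}(1+e_j)^{-\alpha/2}-1$$

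on $\mathcal E$, and $\xi_{ij}:=0$ elsewhere. Taylor's theorem gives, on $\mathcal E$,

$$\xi_{ij}^2\le C\zeta^2t_{ij},\qquad\Big|\xi_{ij}-\alpha\Big(e_{ij}-\frac{e_i+e_j}2\Big)\Big|\le Ct_{ij}.\tag{23}$$

Let $E_{ij}=M_{ij}\xi_{ij}$. For small $c_0$ we have $|\xi_{ij}|\le\gamma/4$, and so $\|\boldsymbol E\|\le\gamma\rho_1/4$. The Cauchy–Schwarz inequality in each row gives

$$\|\boldsymbol Eu\|^2\le\rho_1^2\sum W_{ij}\xi_{ij}^2\le C\rho_1^2\gamma^2S_1.$$

By (18), the threshold deletes every pair outside $\mathcal E$ and keeps every pair with $Q_{ij}\ge2\tau$. Thus $0\le\hat{\boldsymbol M}\le\boldsymbol M+\boldsymbol E$ entrywise, and the upper bound is attained wherever $Q_{ij}\ge2\tau$. In particular,

$$\|\hat{\boldsymbol M}\|\ge u^{\sf T}\hat{\boldsymbol M}u\ge\rho_1+u^{\sf T}\boldsymbol Eu-4\rho_1S_1.\tag{24}$$

For a unit vector $x=au+y$ with $y\perp u$, Lemma 3 gives

$$x^{\sf T}(\boldsymbol M+\boldsymbol E)x\le\rho_1+u^{\sf T}\boldsymbol Eu+2\|y\|\|\boldsymbol Eu\|-\tfrac12\gamma\rho_1\|y\|^2.$$

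Maximizing over $\|y\|$, we obtain

$$\|\hat{\boldsymbol M}\|\le\|\boldsymbol M+\boldsymbol E\|\le\rho_1+u^{\sf T}\boldsymbol Eu+C\rho_1S_1.\tag{25}$$

Since $u^{\sf T}\boldsymbol Eu=\rho_1\sum W_{ij}\xi_{ij}$, (23)–(25) show that

$$\Big|\frac{\|\hat{\boldsymbol M}\|}{\rho_1}-1\Big|\le2|\Lambda|+CS_1,\qquad\Lambda:=\sum_{\mathcal E}W_{ij}\Big(e_{ij}-\frac{e_i+e_j}2\Big).\tag{26}$$

It remains to bound $\Lambda$, which is defined for every path. Put $\phi_{ij}=1_{\mathcal E}W_{ij}/Q_{ij}$, $\bar\phi_i=\sum_jP_{ij}\phi_{ij}$ and $\psi(i,j)=\phi_{ij}-(\bar\phi_i+\bar\phi_j)/2$. Then

$$\Lambda=\frac1n\sum_{t=1}^n\psi(X_{t-1},X_t),\qquad\mathbb E_Q\psi=0,\qquad\mathbb E_Q\psi^2\le4S_2.$$

By the Markov property and the spectral assumption, summands at lag $k\ge1$ have covariance at most $\lambda^{k-1}\mathbb E_Q\psi^2$. Hence $\mathbb E\Lambda^2\le12TS_2/n$. By Chebyshev's inequality, (22) and $T/n\le\tau$, with probability at least $1-\epsilon/2$,

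$$|\Lambda|\le C\omega D^2\epsilon^{-1/2}\big(\sqrt{T/n}+\tau^s\big).\tag{27}$$

Insert (21) and (27) in (26). If the resulting bound is at most $1/2$, then (13) follows from $|\log(1+x)|\le2|x|$. Otherwise, for large enough $C$, the right side of (13) exceeds $\log K$, and (13) holds because of the clipping. ∎

## Appendix C: Proof of Theorem 3

*Proof:* Write $\ell=\log K$. Constants may now depend on $T,\theta,\nu$, and $K$ is large. Note that $|1-\alpha|=\Theta(1/\ell)$. The upper bound is Theorem 2 with $\epsilon=1/4$ and $s=s_*-1/\ell$.

For the term $n^{-1/2}$ in the lower bound, compare i.i.d. Bernoulli sources with parameters $1/4$ and $1/4+c/\sqrt n$. For small $c$, Pinsker's inequality puts their path laws at total variation distance below $1/2$. As $\alpha\to1$, the derivative of $H_\alpha$ in the parameter $t$ tends to $\log\frac{1-t}t\ge\log2$, uniformly on $[1/4,1/3]$. So $\Delta_n=\Omega(n^{-1/2})$.

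For the other term, we place a block that is hard to learn at the end of a birth–death chain. The block uses moment matching, as in [14] and [6], and paired perturbations, as in [15]. The birth–death chain gives the block stationary mass about $K^2/n$, but influence about $(K^2/n)^{s_*}$ on $H_\alpha$.

### A. The chains

With $y_0=\operatorname{arccosh}(1/\lambda)$, set

$$p=\tfrac\lambda2e^{-y_0},\quad q=\tfrac\lambda2e^{y_0},\quad a=\ell^{-2},\quad m=\lfloor K/\ell^2\rfloor,\quad L=\Big\lceil\frac{\log(n/m^2)}{2y_0}\Big\rceil.$$

Then $p+q=1$, $a\le p$ and $3\le L=O(\ell)$. Define a chain $\boldsymbol A$ on levels $0,\dots,L$ as follows. From level $0$ it moves to level $1$ with probability $a$, and otherwise stays. From level $l\ge1$ it moves to $l-1$ with probability $q$, and to $\min\{l+1,L\}$ with probability $p$. Its stationary law $\mu$ satisfies

$$\mu_L\le(p/q)^L\le m^2/n.\tag{28}$$

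The matrix $\boldsymbol A$ is similar to the symmetric tridiagonal matrix $\bar A_{ll'}=\sqrt{A_{ll'}A_{l'l}}$. The latter has nonnegative diagonal and off-diagonal entries at most $\lambda/2$, so its eigenvalues are at least $-\lambda$. Deleting level $0$ leaves row sums at most $\lambda$. By interlacing, the second eigenvalue is at most $\lambda$.

Replace level $l$ by $m_l$ states, where $m_L=2m$ and

- for $\alpha>1$, $m_0=2m$ and $m_1=\dots=m_{L-1}=1$;
- for $\alpha<1$, $m_0=1$ and $m_1=\dots=m_{L-1}=2m$.

There are at most $K$ states. Label those of level $L$ by $(b,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$. For a symmetric matrix $\boldsymbol Y\in[0,1]^{m\times m}$, set

$$P_Y\big((b,\varsigma),(b',\varsigma')\big)=\frac p{2m}(1+\varsigma\varsigma'Y_{bb'}).\tag{29}$$

Every other transition from a state of level $l$ to a state of level $l'$ has probability $A_{ll'}/m_{l'}$.

This chain is irreducible, aperiodic and reversible, with stationary probabilities $\mu_l/m_l$. On functions constant on each level it acts as $\boldsymbol A$. On functions with mean zero on each level only (29) acts, with norm at most $p\le\lambda$. Hence $\boldsymbol P_Y\in\mathcal M_{\rm rev}(K,T)$.

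### B. Influence of the last level

Define

$$f(y)=\tfrac12\big[(1+y)^\alpha+(1-y)^\alpha\big],\qquad x_b=\frac1m\sum_{b'}f(Y_{bb'}),\qquad d_l=m_l^{1-\alpha}.$$

Each $x_b$ lies in the interval $I$ with endpoints $1$ and $2^{\alpha-1}$. The entries of $\boldsymbol P_Y^{\circ\alpha}$ from a state of level $l$ into level $l'$ sum to $A_{ll'}^\alpha d_{l'}$, with an extra factor $x_b$ from $(b,\varsigma)$ into level $L$.

For $x\in I$, let $\boldsymbol G(x)$ have entries $\bar A_{ll'}^\alpha\sqrt{d_ld_{l'}}/d_1$, with the $(L,L)$ entry multiplied by $x$. Then $d_1\boldsymbol G(x)$ is similar to the matrix of these sums with every $x_b$ replaced by $x$. Write $r(x)=\|\boldsymbol G(x)\|$. The Collatz–Wielandt bounds, applied to vectors constant on levels, give

$$r(\min_bx_b)\le\rho(\boldsymbol P_Y^{\circ\alpha})/d_1\le r(\max_bx_b).\tag{30}$$

Put $\eta=(\log\ell)/\ell$ and $g=(\lambda/2)^\alpha=\lambda/2+O(\eta)$. For both signs of $\alpha-1$, we have $d_0/d_1=(2m)^{-|1-\alpha|}=\theta+O(\eta)$ and $d_L/d_1\in[1/4,1]$. Thus, uniformly on $I$,

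$$\begin{gathered}G_{00}=\theta+O(\eta),\qquad G_{01}=\Theta(1/\ell),\qquad G_{l,l+1}=g\quad(1\le l\le L-2),\\ G_{L-1,L}\in[g/2,g],\qquad G_{LL}\le\lambda/2+O(\eta).\end{gathered}$$

The block on levels $1,\dots,L$ has norm at most $\lambda+O(\eta)$, and $\theta>\lambda$ is fixed. It follows that $r=\theta+O(\eta)$. The eigenvalue equation on that block shows that the positive unit eigenvector $z$ has $\|(z_1,\dots,z_L)\|=O(1/\ell)$. In particular $z_0\ge1/2$.

Write $r=2g\cosh y$ with $y>0$, so that $y=s_*y_0+O(\eta)$. The eigenvalue equations give $z_{L-2}\le2z_{L-1}\cosh y$, and $z_{l-1}+z_{l+1}=2z_l\cosh y$ for $2\le l\le L-2$. By downward induction,

$$\frac{z_{l-1}}{z_l}\le\frac{\sinh((L-l+1)y)}{\sinh((L-l)y)},\qquad2\le l\le L-1.$$

Also $z_1\ge G_{01}z_0/r$ and $z_L\ge G_{L-1,L}z_{L-1}/r$. Multiplying these inequalities gives $z_L=\Omega(\ell^{-1}e^{-Ly})$. Since $L\eta=O(\log\ell)$, differentiating the simple eigenvalue $r$ yields

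$$r'(x)=p^\alpha\frac{d_L}{d_1}z_L^2\ge\ell^{-O(1)}\Big(\frac{K^2}n\Big)^{s_*}\qquad\forall\,x\in I.\tag{31}$$

### C. Two priors

Let $k=\lceil\ell^2\rceil$, and let $J+k$ be binomial with parameters $2k$ and $1/2$. Let $\mathcal L_0$ and $\mathcal L_1$ be the laws of $Y=1-(J/k)^2$ given that $J$ is even and odd, respectively. The expectations of $\varphi(Y)$ under these laws differ by $2\,\mathbb E[(-1)^J\varphi(Y)]$. We have

$$\mathbb E[(-1)^J\cos(Jt)]=\sin^{2k}(t/2).\tag{32}$$

This vanishes to order $2k$ at $t=0$, so $\mathcal L_0$ and $\mathcal L_1$ share all moments of order less than $k$.

Let $\bar x_i$ be the mean of $f$ under $\mathcal L_i$. For $0<\alpha<2$ with $\alpha\ne1$, we use the classical formula

$$|j|^{2\alpha}=\frac2\pi\Gamma(1+2\alpha)\sin(\pi\alpha)\int_0^\infty\frac{1-\cos(jt)-1_{\{\alpha>1\}}\,j^2t^2/2}{t^{1+2\alpha}}\,dt.$$

Together with (32), it gives

$$\big|\mathbb E[(-1)^J|J|^{2\alpha}]\big|=\frac2\pi\Gamma(1+2\alpha)|\sin\pi\alpha|\int_0^\infty\frac{\sin^{2k}(t/2)}{t^{1+2\alpha}}\,dt=\Omega\big(|1-\alpha|\,k^{-1/2}\big),$$

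where the last step keeps only $|t-\pi|\le k^{-1/2}$. So the means of $(1-Y)^\alpha=|J/k|^{2\alpha}$ differ by $\Omega(\ell^{-6})$. On $[0,1]$, the function $(1+y)^\alpha$ is within $O(2^{-k})$ of its Taylor polynomial of degree $k-1$ at $y=1$. Therefore

$$|\bar x_0-\bar x_1|=\Omega(\ell^{-6}).\tag{33}$$

Under prior $i$, draw the entries $Y_{bb'}$, $b\le b'$, independently from $\mathcal L_i$. By Hoeffding's inequality, all $x_b$ are within $m^{-1/3}$ of $\bar x_i$ with probability $1-o(1)$. By (30), (31) and (33), there are then deterministic intervals $I_0,I_1$ with

$$\operatorname{dist}(I_0,I_1)\ge\ell^{-O(1)}(K^2/n)^{s_*},\tag{34}$$

such that $H_\alpha(\boldsymbol P_Y)\in I_i$ with probability $1-o(1)$ under prior $i$.

The probability of a path is a product, over $b\le b'$, of polynomials in $Y_{bb'}$. The degree of each is at most the number of transitions of the path between labels $b$ and $b'$. If all these numbers are below $k$, the path has the same probability under both mixtures.

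By (28), $Q_{ij}\le1/n$ for all states $i,j$ of level $L$. Lemma 4 with $\epsilon=1/4$ shows that, for every $\boldsymbol Y$, all these numbers are $O(\ell)<k$ with probability at least $7/8$. So the two mixtures are within $1/8$ in total variation.

An estimate satisfying (2) with $2\delta<\operatorname{dist}(I_0,I_1)$ would force this distance to be at least $1/2-o(1)$. Hence $2\Delta_n\ge\operatorname{dist}(I_0,I_1)$, and (34) completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Proof:* Let $\alpha'$ be the order on the same side of $1$ as $\alpha$ with

$$\beta':=|1-1/\alpha'|=\frac{\log(1/\lambda)}{\log K+\delta}<\beta.$$

At this order, $\theta-\lambda=\Theta(1/\log K)$ and $s_*=\Theta((\log K)^{-1/2})$. By discarding observations we may assume $n\le K^3$. Theorem 2 with $s=s_*/2$ and $\epsilon=1/4$ then estimates $H_{\alpha'}$ with error $(\log K)^{O(1)}(K^2/n)^{s_*/2}$. This is at most $\delta/4$ when $C$ and $K_0$ are large.

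On either side of $1$, (6) gives

$$0\le\beta H_\alpha-\beta'H_{\alpha'}\le(\beta-\beta')\log K.$$

Output $\frac{\beta'}\beta\hat H_{\alpha'}+\frac12\big(1-\frac{\beta'}\beta\big)\log K$. With probability at least $3/4$, its error is at most

$$\frac\delta4+\frac12\Big(1-\frac{\beta'}\beta\Big)\log K\le\frac{3\delta}4+\frac12\Big(\log K-\frac1\beta\log\frac1\lambda\Big)\le\Delta_\infty+\frac{3\delta}4+\frac12\log\frac K{K-1}.$$

For large $K$, this is at most $\Delta_\infty+\delta$. ∎
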